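\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calG}{\mathcal{G}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cost}{cost}

\title{A short analysis of local search for $k$-means and $k$-median\\ in Euclidean and minor-free metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cohen-Addad, Klein and Mathieu proved that local search with swaps of size $1/\eps^{O(1)}$ gives a $(1+\eps)$-approximation for $k$-median, $k$-means and every other fixed power of the distance, in (1)~Euclidean space of fixed dimension and (2)~edge-weighted graphs that exclude a fixed minor. We give one short proof for both settings. Pairs of very close local and optimal centers are set aside first, by an inequality that holds in every metric space. What remains is cut into small swaps with no loss in cost. The only external theorem used is the separator theorem of Alon, Seymour and Thomas, and the Euclidean case uses none.
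\end{abstract}

\section{Introduction}

This paper is about the quality of local optima for $k$-median and $k$-means, in Euclidean spaces and in graphs. In 2016, Cohen-Addad, Klein and Mathieu~\cite{CKM} showed that a solution that cannot be improved by exchanging $1/\eps^{O(1)}$ centers is within a factor $1+\eps$ of optimal, provided that the dimension is fixed or the graph excludes a fixed minor.

The natural way to prove this is to use separators to cut the move from the local solution to an optimal one into small swaps. The swaps must then open the separator points as extra centers, which exceeds the budget of $k$. Most of~\cite{CKM} is devoted to this obstacle. That proof compares clusters by counting shared clients, and defines one-to-one and many-to-one \emph{isolated regions}. It deletes optimal centers by means of a fractional reassignment. It then sorts the clients into good and bad, takes an $r$-division of an auxiliary graph built from the good ones, and treats the bad ones with two reassignment lemmas and a five-case analysis.

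We replace these steps by a single inequality, Theorem~\ref{thm:twins}, which is proved one client at a time from the triangle inequality. It is applied before any separator is chosen. As a result, the part of the proof that uses separators has no exceptional clients and no error terms in the cost.

\subsection{Results}

Let $X$ be either $\R^d$ or the vertex set of a connected graph with nonnegative edge weights, with the Euclidean or the shortest-path distance. Fix $p\ge1$. Given a set $C\subseteq X$ of $n$ \emph{clients}, we seek a set $S\subseteq X$ of at most $k$ \emph{centers} that minimizes
\[
\cost(S)=\sum_{c\in C}\dist(c,S)^p .
\]
The case $p=1$ is $k$-median and the case $p=2$ is $k$-means. The algorithm is that of~\cite{CKM}, with the understanding that it stops if the cost reaches zero.

\begin{algorithm}[h]
\caption{Local search with parameters $k$, $s$ and $\eps$}
\label{alg}
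\begin{algorithmic}[1]
\State Start from any set $S$ of $k$ centers.
\While{some $S'$ has $|S'|\le k$, $|S\triangle S'|\le s$ and $\cost(S')\le(1-\eps/n)\cost(S)$}
\State Replace $S$ by $S'$.
\EndWhile
\State Return $S$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Euclidean spaces]\label{thm:euclid}
For all $p$ and $d$ there is a constant $K$ such that, whenever $0<\eps<1/2$ and $s\ge K/\eps^{2d(p+1)}$, Algorithm~\ref{alg} returns a $(1+\eps)$-approximate solution in $\R^d$.
\end{theorem}

\begin{theorem}[Graphs]\label{thm:graphs}
For all $p$ and every nontrivial minor-closed family there is a constant $K$ such that, whenever $0<\eps<1/2$ and $s\ge K/\eps^{4(p+1)}$, Algorithm~\ref{alg} returns a $(1+\eps)$-approximate solution in every edge-weighted graph of the family.
\end{theorem}

Since $\eps<1/2$, the factor $K$ can be absorbed into the exponent. These are therefore Theorems~1.1 and~1.2 of~\cite{CKM}, with explicit exponents. We have nothing to add to the discussion of running time there.

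The companion result on uniform facility location takes a few more lines. In that problem the number of centers is free, each costs $\mu>0$, and the objective is $\cost_\mu(S)=\mu|S|+\cost(S)$.

\begin{theorem}[Facility location]\label{thm:fl}
For every nontrivial minor-closed family there is a constant $K$ such that the following holds in its edge-weighted graphs, for all $p$, $n\ge2$ and $0<\eps<1/2$. Suppose that $1\le|\calL|\le n$ and that $\cost_\mu(S)\ge(1-\eps/n)\cost_\mu(\calL)$ whenever $|S\triangle\calL|\le K/\eps^2$. Then $\calL$ is a $(1+\eps)$-approximate solution.
\end{theorem}

Local search meets the condition $|\calL|\le n$ if it closes the centers that serve no client. A condition of this kind is implicit in~\cite{CKM}, and it is needed: if all vertices of a huge graph are open, no small move saves an $\eps/n$ fraction of the cost.

\subsection{Related work}

Separators were used to analyze local search by Chan and Har-Peled~\cite{CH} and by Mustafa and Ray~\cite{MR}. For Euclidean clustering with $(1+\eps)k$ centers this was done by Cohen-Addad and Mathieu~\cite{CM} and by Bandyapadhyay and Varadarajan~\cite{BV}. Our Definition~\ref{def:sep} is close to~\cite[Corollary~2]{BV}. Our Euclidean separator is a simplified form of that of Bhattiprolu and Har-Peled~\cite{BH}, and the recursion in Lemma~\ref{lem:divide} is in the style of Frederickson~\cite{Fre}.

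From~\cite{CKM} we keep two ideas. One is to contract Voronoi cells. The other is to pay for the separators by deleting a few unmatched optimal centers, chosen by coloring and averaging.

The only other proof with exactly $k$ centers that we know of is the independent one by Friggstad, Rezapour and Salavatipour~\cite{FRS}. It filters both solutions, builds nets around the centers and takes a random partition. It covers doubling metrics with prescribed candidate centers, which we do not treat. It does not cover minor-free graphs, and its swaps have size $d^{O(d)}\eps^{-O(d/\eps)}$. Like us, it compares the distance from a center to the other solution with the distances inside its own solution.

Our twins are a variant of the \emph{well-separated pairs} that Fichtenberger, Lattanzi, Norouzi-Fard and Svensson~\cite{FLNS} introduced for consistent clustering; see also~\cite{BCF}. They showed that many unpaired centers can be deleted, and that paired centers can be replaced by suitably robust partners, each at a constant-factor loss. Cohen-Addad~\cite{Coh} replaces a small random portion of the isolated optimal centers by their partners, in order to speed up local search. What we add is that \emph{all} twins can be replaced with only an $\eps$ loss in the analysis, because the cost of doing so cancels against the swaps that exchange twins.

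\section{Techniques}

Throughout, $\calL$ is the local solution and $\calG$ is the solution with which we compare it. A \emph{swap} is a pair $(A,B)$ of finite subsets of $X$, read as ``close $A$, then open $B$''. Its \emph{size} is $|A|+|B|$ and its \emph{surplus} is $|B|-|A|$. For $A\subseteq\calL$ we write
\[
\Delta(A,B)=\cost\bigl((\calL-A)\cup B\bigr)-\cost(\calL).
\]
The distance to the empty set is $\infty$. Constants hidden by $O(\cdot)$ depend only on $p$ and on the dimension or the family of graphs.

\subsection{Divisions of swaps}

We divide swaps rather than graphs or point sets. The definition records only what the comparison of costs requires.

\begin{definition}\label{def:div}
A \emph{division} of $(A,B)$ is a list of swaps $(A_i,B_i)$, called \emph{pieces}, such that $A$ is the disjoint union of the $A_i$ and every $x\in X$ has an index $i$, its \emph{home}, with
\[
\dist(x,B_i)\le\dist(x,B)\qquad\text{and}\qquad \dist(x,B_j)\le\dist(x,A_j)\quad\text{for all }j\ne i .
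\]
\end{definition}

Thus one piece serves $x$ as well as the whole swap does, and no other piece harms $x$. The sets $B_i$ may overlap and may contain points outside $B$. Section~\ref{sec:prelim} shows that any swap can be divided into pieces of constant size, with an added surplus that is a small fraction of the size of that swap.

\subsection{Twins}

To make room for the added surplus, we want to delete a small fraction of $\calG$. This may be expensive when many centers of $\calG$ nearly coincide with centers of $\calL$, so we treat those centers separately.

Let $|\calG|\ge2$ and $0<\eta\le1/4$. For $f\in\calG$ put
\[
\rho(f)=\dist(f,\calG-\{f\}),\qquad U_f=\{x\in X:\dist(x,f)<\rho(f)/2\}.
\]
The balls $U_f$ are pairwise disjoint, by the triangle inequality.

\begin{definition}
Centers $f\in\calG$ and $\ell\in\calL$ are \emph{twins} if $U_f\cap\calL=\{\ell\}$ and $\dist(f,\ell)\le\eta\rho(f)$.
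\end{definition}

Because the balls are disjoint, the twin pairs form a matching between $\calG$ and $\calL$. Partition these pairs into batches in any way. The $j$th \emph{twin swap} $(\calL_j,\calG_j)$ closes the centers of $\calL$ in the $j$th batch and opens their twins.

\begin{theorem}\label{thm:twins}
Suppose that $1\le|\calL|\le|\calG|$. Let $A$ be the set of centers of $\calL$ without a twin, and let $m$ be the number of centers of $\calG$ without a twin. There is a set $B\subseteq\calG$ with $|B|=m-\lfloor\eta^{p+1}m\rfloor$ such that
\[
\Delta(A,B)+\sum_j\Delta(\calL_j,\calG_j)\;\le\;\cost(\calG)-\cost(\calL)+O(\eta)\bigl(\cost(\calG)+\cost(\calL)\bigr).
\]
\end{theorem}

The proof, in Section~\ref{sec:twins}, works in every metric space and assumes no optimality of either solution. Twin swaps have surplus zero and can be made as small as we like, so only $(A,B)$ has to be divided. Its size is at most $2m$, which is why the $\lfloor\eta^{p+1}m\rfloor$ deleted centers are enough to pay for the division.

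\section{Preliminaries}\label{sec:prelim}

\subsection{Separators in graphs and in Euclidean space}

We use just one property of the two kinds of metric.

\begin{definition}\label{def:sep}
Let $0<\alpha\le1$. The space $X$ is \emph{$\alpha$-separable}, with constants $\beta,\gamma,N_0>0$, if for every set $P$ of $N\ge N_0$ points there are sets $Y,Z\subseteq X$ such that:
\begin{enumerate}
\item each of $Y$ and $X-Y$ contains at least $\beta N$ points of $P$;
\item $|Z|\le\gamma N^{1-\alpha}$;
\item $\dist(x,Z)\le\dist(x,v)$ whenever $x\in X$, $v\in P$, and exactly one of $x,v$ lies in $Y$.
\end{enumerate}
\end{definition}

For Property~3 it suffices to find a point $w$ on a shortest $x$-to-$v$ path with $\dist(w,Z)\le\dist(w,v)$.

\begin{theorem}[Alon, Seymour and Thomas~\cite{AST}]\label{thm:ast}
The vertices of an $N$-vertex graph with no $K_h$ minor can be partitioned into sets $P_1,P_2,Z$ such that $|P_1|,|P_2|\le2N/3$, $|Z|\le h^{3/2}\sqrt N$, and no edge joins $P_1$ to $P_2$.
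\end{theorem}

\begin{lem}\label{lem:sepgraph}
The edge-weighted graphs of a nontrivial minor-closed family are $\frac12$-separable, with constants that depend only on the family.
\end{lem}

\begin{proof}
The family excludes some $K_h$. Take a shortest-path forest with root set $P$, so that every vertex lies in the tree of a nearest root. Contracting each tree to its root gives a minor with vertex set $P$. Apply Theorem~\ref{thm:ast} to this minor, and let $Y$ be the union of the trees rooted in $P_1$. For large $N$ we have $N/4\le|P_1|\le2N/3$, so Properties~1 and~2 hold.

Suppose exactly one of $x,v$ lies in $Y$. A shortest path between them has an edge from $Y$ to some $w\notin Y$. The root of the tree of $w$ is in neither $P_1$ nor $P_2$, so it is in $Z$. Hence $\dist(w,Z)=\dist(w,P)\le\dist(w,v)$.
\end{proof}

\begin{lem}\label{lem:sepeuclid}
The space $\R^d$ is $\frac1d$-separable.
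\end{lem}

Here $Y$ is a cube, and $Z$ consists of a grid on its boundary and the points of $P$ near that boundary. The proof is in Section~\ref{sec:postponed}.

\subsection{Properties of divisions}

\begin{lem}\label{lem:basic}
Let $(A_i,B_i)_i$ be a division of $(A,B)$.
\begin{enumerate}
\item[(a)] If $A\subseteq\calL$, then $\sum_i\Delta(A_i,B_i)\le\Delta(A,B)$.
\item[(b)] \emph{Merging} some of the pieces into the single piece $(\bigcup A_i,\bigcup B_i)$ gives a division of $(A,B)$. The size and surplus of the new piece are at most the total size and total surplus of the merged ones.
\item[(c)] Replacing a piece by a division of that piece gives a division of $(A,B)$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $S=(\calL-A)\cup B$ and $S_i=(\calL-A_i)\cup B_i$. A client $c$ with home $i$ has $\dist(c,S_i)\le\dist(c,S)$, and $\dist(c,S_j)\le\dist(c,\calL)$ for $j\ne i$. So it contributes no more to the left side than to the right.

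(b) This is immediate, since the distance to a union is the least of the distances and the $A_i$ are disjoint.

(c) Let $(A',B')$ be the replaced piece, and let $(A'',B'')$ be the home of $x$ in the division of $(A',B')$. Only this new piece needs checking. If $(A',B')$ was the home of $x$, then $\dist(x,B'')\le\dist(x,B')\le\dist(x,B)$. Otherwise $\dist(x,B'')\le\dist(x,B')\le\dist(x,A')\le\dist(x,A'')$.
\end{proof}

\begin{lem}\label{lem:divide}
Let $X$ be $\alpha$-separable and let $0<\delta\le1$. There is an integer $r=O(\delta^{-1/\alpha})$ such that every swap $(A,B)$ of size $N$ has a division into at most $N/8+1$ pieces, each of size at most $r$, with total surplus at most $|B|-|A|+\delta N$.
\end{lem}

\begin{proof}
To \emph{split} a swap $(A',B')$ of size $M$, apply Definition~\ref{def:sep} to $P=A'\cup B'$, which has between $M/2$ and $M$ points, and form the two swaps
\[
\bigl(A'\cap Y,\;(B'\cap Y)\cup Z\bigr)\qquad\text{and}\qquad\bigl(A'-Y,\;(B'-Y)\cup Z\bigr).
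\]
By Property~3 they are a division of $(A',B')$: the home of $x$ is the first if $x\in Y$ and the second otherwise. Their sizes add up to at most $(1+2\gamma M^{-\alpha})M$. Each is nonempty and has size at most $M-\beta M/2+\gamma M^{1-\alpha}$. Put $\lambda=1/(1-\beta/4)$. If $M$ exceeds a suitable constant, then the split is possible and both sizes are at most $M/\lambda$.

Let $r_0$ exceed that constant, and choose $J\ge0$ with $N\le\lambda^Jr_0$. Start with the single piece $(A,B)$. In round $j=J-1,\dots,1,0$, split once every piece of size greater than $\lambda^jr_0$. By induction, all sizes are at most $\lambda^jr_0$ after round $j$. By Lemma~\ref{lem:basic}(c) we end with a division of $(A,B)$ into pieces of size at most $r_0$. Their total size is at most
\[
N\prod_{j\ge0}\bigl(1+2\gamma(\lambda^jr_0)^{-\alpha}\bigr)\le N\exp\Bigl(\frac{2\gamma r_0^{-\alpha}}{1-\lambda^{-\alpha}}\Bigr)\le(1+\delta)N
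\]
for a suitable integer $r_0=O(\delta^{-1/\alpha})$. The total surplus is the total size minus $2|A|$, so it is as claimed. There are at most $\max(1,2N)$ pieces. Merge them sixteen at a time and put $r=16r_0$.
\end{proof}

\section{Facility location: Proof of Theorem~\ref{thm:fl}}

With no bound on the number of centers, divisions are all we need. Here and in the next section, the last step is the following implication, for $a,b\ge0$ and $0<\eps<1/2$:
\begin{equation}\label{eq:finish}
-\frac\eps2\,a\le b-a+\frac\eps{10}(a+b)\quad\Longrightarrow\quad a\le(1+\eps)b .
\end{equation}
Indeed, the hypothesis says that $(1-0.6\eps)a\le(1+0.1\eps)b$, and $1+0.1\eps\le(1+\eps)(1-0.6\eps)$.

\begin{proof}[Proof of Theorem~\ref{thm:fl}]
Let $\calG$ be optimal, so that $|\calG|\le n$. Divide the swap $(\calL,\calG)$ by Lemmas~\ref{lem:sepgraph} and~\ref{lem:divide}, with $\delta=\eps/10$. There are at most $\lfloor n/4\rfloor+1\le n/2$ pieces. Each has size $O(1/\eps^2)$, so by hypothesis it satisfies
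\[
-\frac\eps n\cost_\mu(\calL)\le\Delta(A_i,B_i)+\mu(|B_i|-|A_i|).
\]
Summing, and using Lemma~\ref{lem:basic}(a) and the bound on the total surplus, we get
\[
-\frac\eps2\cost_\mu(\calL)\le\cost_\mu(\calG)-\cost_\mu(\calL)+\frac\eps{10}\,\mu(|\calL|+|\calG|).
\]
Since $\mu|S|\le\cost_\mu(S)$, the theorem follows from~\eqref{eq:finish}.
\end{proof}

\section{Clusters in Euclidean space and in graphs: Proof of Theorems~\ref{thm:euclid} and~\ref{thm:graphs}}

For clustering, each piece must respect the budget on its own. In place of the balanced partitioning lemma of~\cite{CM,CKM} we use a classical argument on zero-sum sequences (see~\cite{Lam,SST}).

\begin{lem}\label{lem:zerosum}
Let $r\ge1$ and $e\ge0$ be integers. A list of integers in $[-r,r]$ with sum at most $e$ can be partitioned into groups of at most $2r$ terms, each with sum at most $e$.
\end{lem}

\begin{proof}
Make the sum zero by appending either copies of $1$ or at most $e$ copies of $-1$. It suffices to partition the new list into zero-sum groups of at most $2r$ terms, and then discard the appended terms. By induction it is enough to find one such nonempty group in a zero-sum list of more than $2r$ terms.

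Order the list by taking next a negative term if the running sum is positive, and a nonnegative term otherwise. This is possible because the total is zero. All running sums, including the initial $0$, lie among the $2r$ integers in $(-r,r]$. So two of the first $2r+1$ are equal, and the terms between them form the group.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:euclid} and~\ref{thm:graphs}]
By Lemmas~\ref{lem:sepeuclid} and~\ref{lem:sepgraph}, $X$ is $\alpha$-separable with $\alpha=1/d$ or $\alpha=1/2$, and in both theorems $s\ge K\eps^{-2(p+1)/\alpha}$. Let $\calL$ be the output. Adding centers never raises the cost, so it suffices to compare $\calL$ with an arbitrary set $\calG$ of exactly $k$ centers. Put $e=k-|\calL|\ge0$. Call a swap $(A',B')$ \emph{legal} if $A'\subseteq\calL$, its size is at most $s$, and its surplus is at most $e$. Since the algorithm has stopped,
\begin{equation}\label{eq:local}
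\Delta(A',B')\ge-\frac\eps n\cost(\calL)\qquad\text{for every legal swap }(A',B').
\end{equation}

We first dispose of extreme values of $k$. Suppose $k\ge n$. Open a center at the most expensive client and, if $|\calL|=k$, close a center that the other $n-1$ clients do not use. This saves at least $\cost(\calL)/n$, so~\eqref{eq:local} forces $\cost(\calL)=0$. Next suppose $k<n$ and $k<8$. Then $n\ge2$ and $(\calL,\calG)$ is itself legal, so~\eqref{eq:local} and~\eqref{eq:finish} give the result. From now on $8\le k<n$.

Apply Theorem~\ref{thm:twins}, taking the $k-m$ twin pairs four at a time. Let $\eta$ be a small constant multiple of $\eps$, so that the factor $O(\eta)$ is at most $\eps/10$. The twin swaps are legal, and there are at most $(k-m)/4+1$ of them.

The swap $(A,B)$ has $|A|=m-e$ and size at most $2m$. Divide it by Lemma~\ref{lem:divide} with $\delta=\eta^{p+1}/2$. This gives at most $m/4+1$ pieces of size at most $r=O(\eps^{-(p+1)/\alpha})$. Their total surplus is an integer, so it is at most
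\[
|B|-|A|+\lfloor\eta^{p+1}m\rfloor=m-|A|=e .
\]
Apply Lemma~\ref{lem:zerosum} to the list of surpluses and merge the pieces in each group. By Lemma~\ref{lem:basic}(b) we obtain a division $(A_i,B_i)_i$ of $(A,B)$ whose pieces have surplus at most $e$ and size at most $2r^2$. For $K$ large enough they are all legal.

We now have at most $k/4+2\le n/2$ legal swaps. Sum~\eqref{eq:local} over them, and apply Lemma~\ref{lem:basic}(a) and then Theorem~\ref{thm:twins}:
\begin{align*}
-\frac\eps2\cost(\calL)&\le\sum_i\Delta(A_i,B_i)+\sum_j\Delta(\calL_j,\calG_j)\le\Delta(A,B)+\sum_j\Delta(\calL_j,\calG_j)\\
&\le\cost(\calG)-\cost(\calL)+\frac\eps{10}\bigl(\cost(\calG)+\cost(\calL)\bigr).
\end{align*}
By~\eqref{eq:finish}, $\cost(\calL)\le(1+\eps)\cost(\calG)$.
\end{proof}

\section{Making room for the separators: Proof of Theorem~\ref{thm:twins}}\label{sec:twins}

For each client $c$, fix nearest centers $f(c)\in\calG$ and $\ell(c)\in\calL$, at distances $g_c$ and $l_c$. Put $w_c=g_c+l_c$ and $W=\sum_cw_c^p$. Then
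\[
\dist(f(c),\ell(c))\le w_c\qquad\text{and}\qquad W\le2^p\bigl(\cost(\calG)+\cost(\calL)\bigr).
\]

\paragraph{Choosing the centers to delete.}
Consider the $m$ disjoint balls $U_f$ of the centers $f\in\calG$ without a twin. A center of $\calL$ that lies in one of them has no twin either, and $|A|\le m$. So at least $m/2$ of these balls contain at most one center of $\calL$. For such a ball, the fact that $f$ has no twin implies
\begin{equation}\label{eq:loose}
\dist(f,\calL)\ge\eta\rho(f).
\end{equation}

Properly two-color a minimum spanning tree of $\calG$. Each $f\in\calG$ has a tree edge of length $\rho(f)$, and hence a nearest neighbor of the other color. One color class contains at least $m/4$ centers that have no twin and satisfy~\eqref{eq:loose}. Among them, let $D$ consist of the $\lfloor\eta^{p+1}m\rfloor\le m/4$ centers $f$ for which $\sum_{c:f(c)=f}w_c^p$ is smallest. By averaging,
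\begin{equation}\label{eq:light}
\sum_{c:\,f(c)\in D}w_c^p\le4\eta^{p+1}W .
\end{equation}
Let $B$ be the set of centers of $\calG-D$ without a twin. It has the required size. The solution $S=(\calL-A)\cup B$ contains, for each $f\in\calG-D$, either $f$ or its twin.

\paragraph{Bounding the cost.}
Fix a client $c$, and write $f=f(c)$ and $\ell=\ell(c)$. We bound its contribution to $\Delta(A,B)+\sum_j\Delta(\calL_j,\calG_j)$. It contributes at most $0$ to any swap that does not close $\ell$.

If $f$ and $\ell$ are twins of each other, then the only swap that closes $\ell$ also opens $f$. The total contribution of $c$ is then at most $g_c^p-l_c^p$.

Suppose now that they are not. Put $\kappa=p2^p\eta$. By the mean value theorem,
\[
(u+2\eta w_c)^p\le u^p+\kappa w_c^p\qquad\text{for }0\le u\le w_c .
\]
\begin{itemize}
\item \emph{The twin swaps.} One of them closes $\ell$ only if $\ell$ has a twin $f'\ne f$. In that case $\rho(f')\le\dist(f',f)\le\eta\rho(f')+w_c$, so $\rho(f')\le2w_c$ and $\dist(c,f')\le l_c+2\eta w_c$. Hence $c$ contributes at most $\kappa w_c^p$ to the twin swaps in total.

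\item \emph{The swap $(A,B)$, when $f\notin D$.} If $f$ has no twin, then $f\in S$. If it has a twin, then that twin is in $S$ and is not $\ell$, so $\ell\notin U_f$ and $\rho(f)\le2w_c$. Either way $\dist(c,S)\le g_c+2\eta w_c$, and $c$ contributes at most $g_c^p-l_c^p+\kappa w_c^p$.

\item \emph{The swap $(A,B)$, when $f\in D$.} By~\eqref{eq:loose}, $\rho(f)\le w_c/\eta$. By the coloring, $f$ has a nearest neighbor $f'\in\calG-D$. So $S$ has a center within distance $\eta\rho(f')\le\eta\rho(f)$ of $f'$. Hence $\dist(c,S)\le g_c+(1+\eta)\rho(f)\le2w_c/\eta$, and $c$ contributes at most $(2/\eta)^pw_c^p-l_c^p$.
\end{itemize}

Thus every client contributes at most $g_c^p-l_c^p+2\kappa w_c^p$, plus $(2/\eta)^pw_c^p$ if $f(c)\in D$. Summing over the clients and using~\eqref{eq:light},
\[
\Delta(A,B)+\sum_j\Delta(\calL_j,\calG_j)\le\cost(\calG)-\cost(\calL)+(2p+4)2^p\,\eta W .
\]
This proves Theorem~\ref{thm:twins}.\qed

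\section{Postponed proof: separators in Euclidean space}\label{sec:postponed}

\begin{proof}[Proof of Lemma~\ref{lem:sepeuclid}]
Let $\beta=1/(3^d+1)$ and $N>1/\beta$. Take a smallest closed axis-parallel cube that contains at least $\beta N$ points of $P$. It contains at least two points, so after translating and scaling it is $[-1,1]^d$. The cube $[-2,2]^d$ is a union of $3^d$ cubes of side $4/3$, each with fewer than $\beta N$ points of $P$. So at least $\beta N$ points lie outside it, and $Y=[-t,t]^d$ has Property~1 for every $t\in[1,2]$.

Let $q=\lceil N^{1/d}\rceil$. For $t=1+\frac{2i-1}{2q}$ with $i=1,\dots,q$, the $q$ shells
\[
\Bigl\{x:\ \bigl|\,\|x\|_\infty-t\,\bigr|<\frac1{2q}\Bigr\}
\]
are disjoint. Choose a value of $t$ whose shell contains at most $N/q$ points of $P$. Let $Z$ consist of those points and a grid of $O(q^{d-1})$ points on the boundary of $Y$, fine enough that every boundary point is within distance $1/(2q)$ of the grid. Then $|Z|=O(N^{1-1/d})$, which is Property~2.

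For Property~3, let exactly one of $x\in\R^d$ and $v\in P$ lie in $Y$. If $v$ is in the shell, then $v\in Z$ and we are done. Otherwise let $w$ be a point where the segment $xv$ meets the boundary of $Y$. Then $\dist(w,Z)\le1/(2q)\le\|w-v\|_\infty\le\dist(w,v)$.
\end{proof}

\end{document}
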